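# Locality of the free energy for diluted spin systems with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method predicts that the free energy of a diluted spin glass depends on its graph only through the tree seen from a typical spin. We prove this for Ising systems whose clauses carry independent random signs and are placed independently, with arbitrary position-dependent Poisson rates. We assume that the expected degrees are bounded, and that the expected number of clauses shared by two given spins tends to zero uniformly. If the random hypergraphs converge locally, then the free energy and the ground state energy per spin converge, and their limits depend only on the local limit. No convexity of the clause, positivity of the multi-overlaps or regularity of the rates is needed. The result covers random K-SAT and the diluted $p$-spin model for even and odd $p$. The proof establishes a tight replica bound for every such geometry, and then shows that this bound is invariant under coverings. Deterministic graphs of large girth are not covered.

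## 1. Introduction

The cavity equations of a diluted spin glass [1] are written on a tree. Two graphs that look alike around a typical vertex give the same equations, and so are assigned the same free energy. This is not correct for all spin systems. An antiferromagnet distinguishes a random bipartite graph from an ordinary random graph, although the two have the same local limit. Random signs remove that obstruction. But when replica symmetry is broken the equations have many solutions, and the choice among them could still depend on the global geometry.

The rigorous theory began with the work of Franz and Leone [3], who adapted Guerra's interpolation [2] to prove replica bounds for the diluted $p$-spin model and for K-SAT; see also [4]. For even $p$ and for K-SAT these bounds are now known to be tight [5, 6]. The interpolation rests on two facts. The indices of each clause are uniform, so that the remainder is a function of global multi-overlaps. This function is also convex, which for the odd $p$-spin model would require the positivity of the multi-overlaps conjectured in [3].

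Less is known for other geometries. Franz and Toninelli treated the Kac limit of diluted models for a special class of kernels [7]. Montanari and Ren proved locality at high temperature under a spectral condition [8]. For Gaussian models there are recent formulas for non-convex multi-species systems [9, 10], and a comparison of the Edwards–Anderson model in large dimension with mean field theory (see [11] and its references).

Our aim is to prove locality at every temperature, for every clause with random signs, and for all rates that are spread out in the sense of the abstract. The rates may describe a multipartite structure, a spatial kernel, an inhomogeneous random graph, or percolation on a hypergraph of large degree and small codegrees. The free energy sees none of this structure except through the local limit.

The idea is as follows. We first express the pressure as an infimum over a field of order parameters, one for each site. The pressure is also convex in the strength of external fields. Together these two facts force the minimizer to be unique after a small perturbation. Next, given a geometry and its quotient by local structure, we form their fibre square. A minimizer lifts to the square in two conditionally independent ways. After enough iterations both lifts are nearly optimal, so they must agree, and the minimizer is a function of the local structure alone. Uniqueness thus replaces the positivity of the multi-overlaps, which we neither use nor prove.

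Several ingredients have precedents.

- The variational formula has the Hopf form of [9, 10], and Lemma 2 is a diluted counterpart of the convexity found in [9].
- The upper bound is an adaptive interpolation in the spirit of [12, 13]. The lower bound follows the cavity scheme of [14].
- Lemma 3 develops the pinning method of [15]. Hierarchical test fields and averaging over depths appear in [6].
- Uniqueness from convexity is the mechanism of [16].
- Coverings and iterated degree measures come from [17, 18, 19].

Section 2 fixes the notation. Section 3 states and proves the results, and specializes them to the $p$-spin model and K-SAT. Section 4 concludes. Three appendices prove the lemmas that are postponed in Section 3.

## 2. Notations

We consider Ising spins $\sigma_v$ on a set $V$ of $N$ sites. A *clause* is a random real function $\theta$ on $\{\pm1\}^p$, $p\ge2$, with $\mathbb E\|\theta\|_\infty<\infty$. It has *random signs* if its law is invariant under permutations of the arguments and under reversal of any one argument. The main examples are
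$$
\theta=-\beta J\sigma_1\cdots\sigma_p,\qquad \theta=-\beta\prod_{i=1}^p\frac{1+J_i\sigma_i}{2},
$$
with $J$ symmetric and integrable, and $J_i$ independent uniform signs.

A *geometry* assigns a rate $\lambda_e\ge0$ to each ordered tuple $e$ of $p$ distinct sites. We may assume that $\lambda$ is symmetric. On each $e$ we independently place a Poisson($\lambda_e$) number of independent copies of $\theta$. Their sum is $H(\sigma)$, and the pressure is
$$
\Phi(\lambda)=\mathbb E\log\sum_\sigma e^{H(\sigma)} .
$$
The free energy density is $-\Phi/\beta N$. A sequence of geometries is *diffuse* if, for some fixed $\Delta$,
$$
d_v=\sum_{e\ni v}\lambda_e\le\Delta\quad\text{for all }v,\qquad \eta=\max_{u\ne v}\sum_{e\ni u,v}\lambda_e\longrightarrow0. \tag{1}
$$
It *converges locally* if, for every $k$, the radius-$k$ neighbourhood of a uniform site in the random hypergraph of clauses converges in law.

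Truncating $\theta$ changes $\Phi/N$, and the functional $\mathcal P$ below, by a uniformly small amount. In all proofs we therefore assume $|\theta|\le B$. We shall need the following objects.

**Nested averages.** A *grid* is a sequence $0=m_1<m_2<\dots<m_r=1$. On a probability space with levels $\mathcal F_1\subset\dots\subset\mathcal F_r$, put
$$
Y_r=Y,\qquad Y_{\ell-1}=\frac1{m_\ell}\log\mathbb E[e^{m_\ell Y_\ell}\mid\mathcal F_{\ell-1}],\qquad \mathcal E(Y)=\mathbb EY_1 .
$$
For $0<m<m_2$ we also use $\mathcal E^m(Y)=m^{-1}\log\mathbb Ee^{mY_1}$. These averages are monotone, convex, and additive over independent systems.

The *tilt by $Y$* is the probability with density $\prod_{\ell\ge2}e^{m_\ell(Y_\ell-Y_{\ell-1})}$. For $\mathcal E^m$ there is a further factor $e^{m(Y_1-\mathcal E^m(Y))}$. Backward induction gives the chain rule: $\mathcal E(Y+G)-\mathcal E(Y)$ is the nested average of $G$ under the tilt by $Y$. The same holds for $\mathcal E^m$ and for conditional values. Objects on different grids are compared by inserting levels at which nothing is revealed.

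**Fields.** *Marks* are independent uniform variables $\xi=(\xi_1,\dots,\xi_r)$, with $\xi_\ell$ revealed at level $\ell$. A *field* is a bounded function $g(\sigma,\xi)$ of one spin and its own marks. Except in Lemma 3, a field always acts as $g(\tau\sigma,\xi)$, where $\tau$ is a fresh uniform sign of level one. Measures on fields are finite and finitely supported.

**Order parameters.** An *order parameter* $x$ is a $\pm1$ variable on a space with levels, on any grid. It can always be realized as a function of marks. This is the usual hierarchy of distributions of the replica method. With independent arguments, and $\theta$ revealed at level one, define
$$
\langle g,x\rangle=\mathcal E\big(g(\tau x,\xi)\big),\qquad E(x_1,\dots,x_p)=\mathcal E\big(\theta(x_1,\dots,x_p)\big),
$$
and $\langle\nu,x\rangle=\int\langle g,x\rangle\,\nu(dg)$. These quantities are affine under mixtures made at level one.

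Let $g[x_2,\dots,x_p]$ denote the field $\theta(\sigma,x_2,\dots,x_p)$. Since $\theta$ has random signs, its pairing with $x_1$ is $E(x_1,\dots,x_p)$. Hence $E$ is 1-Lipschitz in each argument for the pseudometric
$$
d(x,x')=\sup_{\|g\|_\infty\le B}|\langle g,x\rangle-\langle g,x'\rangle| .
$$

**One spin.** Let $\sigma$ be a uniform sign revealed at level $r$. Let $H_\nu$ be the sum of a Poisson process of fields with intensity $\nu$ acting on it, the process being revealed at level one. Put
$$
\psi(\nu)=\log2+\mathcal E(H_\nu),\qquad S(x)=\sup_\nu\,[\psi(\nu)-\langle\nu,x\rangle]\in[\log 2,\infty]. \tag{2}
$$
The function $S$ is convex under mixtures. Let $y(\nu)$ be the order parameter $\sigma$ under the tilt by $H_\nu$. By the chain rule, $\langle g,y(\nu)\rangle$ is the increment of $\psi$ when one field $g$ is added. It is therefore also the derivative of $\psi$ in the rate of $g$.

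**Nested laws.** For a finite alphabet $\Sigma$, let $\mathcal K_r=\Sigma$ and $\mathcal K_{\ell-1}=\mathrm{Prob}(\mathcal K_\ell)$, with the Wasserstein metrics. These spaces are compact. A $\Sigma$-valued variable $\sigma$ defines $T(r)=\sigma$ and $T(\ell-1)=\mathrm{Law}(T(\ell)\mid\mathcal F_{\ell-1})$, where $\mathcal F_0$ is trivial. We call $T(0)$ its *nested law*.

**Lemma 1.**

(a) If $|Y|\le B$, then replacing the exponents below $\Gamma\le1$ by zero, and multiplying the others by factors in $[e^{-\Gamma},1]$, changes $\mathcal E(Y)$ by at most $C_B\Gamma$.

(b) $\mathcal E(G(\sigma,\xi))$ is a Lipschitz function of the nested law of $\sigma$, with a constant depending only on $r$ and $\|G\|_\infty$.

(c) The set of all order parameters, on all grids, is totally bounded for $d$.

(d) If $|g|\le B$, the second derivative of $a\mapsto\langle ag,x\rangle$ lies in $[0,B^2]$.

*Proof.* Nested averages increase with each exponent. Multiplying all exponents by $c$ turns $\mathcal E(Y)$ into $\mathcal E(cY)/c$. Consecutive levels with equal exponents merge, and Hoeffding's lemma compares the exponents $\Gamma$ and $0$. This proves (a). Statement (b) follows by backward induction.

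By (a), all exponents can be rounded to one fixed grid with a uniformly small error. Then (b) and compactness give (c).

In (d), differentiating the recursion gives $\sum_\ell m_\ell\,\mathbb E(M_\ell-M_{\ell-1})^2$, where $M_\ell=\mathbb E[g\mid\mathcal F_\ell]$ under the tilt by $ag$. ∎

Finally, a *structure* is a standard probability space $(V,\mu)$ with a symmetric measure $\lambda$ on $V^p$ whose one-site marginals are at most $\Delta\mu/p$. A geometry gives a structure, with $\mu$ uniform and $\lambda$ divided by $N$. Given measures $b_v$ on fields, define
$$
\mathcal P(V,b)=\inf_y\Big\{\int\big[S(y_v)+\langle b_v,y_v\rangle\big]\,d\mu+\int E(y_{v_1},\dots,y_{v_p})\,d\lambda\Big\}. \tag{3}
$$
The infimum is over measurable assignments of order parameters that take finitely many values. We omit $b$ when it vanishes. Each $b_v$ will have mass at most one and be carried by fields bounded by $B$.

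By Lemma 1(c), for each $\varepsilon>0$ the order parameters split into finitely many cells of diameter at most $\varepsilon$. Choose in each cell a point that minimizes $S$ within $\varepsilon$, and call the resulting finite set $\mathcal Y_\varepsilon$. Restricting (3) to $\mathcal Y_\varepsilon$ increases it by at most $C\varepsilon$, on every structure.

## 3. The general strategy

Our main result is the following.

**Theorem 1 (locality).** *Let $\theta$ have random signs and $\mathbb E\|\theta\|_\infty<\infty$. If a diffuse sequence of geometries converges locally, then $\Phi(\lambda)/N$ and $\mathbb E\max_\sigma H(\sigma)/N$ converge. The limits depend only on the law of $\theta$ and on the local limit. The first equals $\mathcal P(W)$, where $W$ is the structure attached to the local limit in Section 3.6.*

The proof passes through a formula that holds without local convergence. Add at each site a Poisson process of fields with intensity $b_v$, and write $\Phi(\lambda,b)=N\log2+\mathcal E(H)$. Here the spins are uniform and revealed at the last level, and the clauses are revealed at level one. For $b=0$ this is $\Phi(\lambda)$.

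**Theorem 2 (replica formula).** *Let $\theta$ have random signs and $|\theta|\le B$. Let the $b_v$ have mass at most one and be carried by a fixed finite set of fields bounded by $B$. Along every diffuse sequence,*
$$
\Phi(\lambda,b)/N-\mathcal P(V,b)\longrightarrow0 .
$$

### 3.1 Three tools

The first tool is proved in Appendix A.

**Lemma 2.** *The function $\psi$ is concave. Consequently*
$$
S(y(\nu))=\psi(\nu)-\langle\nu,y(\nu)\rangle. \tag{4}
$$

The second says that a negligible perturbation makes typical tuples of spins independent at all levels. Call a grid *$\gamma$-fine* if $m_2\le\gamma$ and $m_{\ell+1}\le e^\gamma m_\ell$ for $\ell\ge2$. On such a grid we take $m=e^{-\gamma}m_2$. For a tuple $I$ of sites, set
$$
D_I=\sup_{\|G\|_\infty\le B'}\big|\mathcal E(G(\sigma_I,\xi))-\mathcal E(G(x_I,\xi))\big| .
$$
Here the $x_u$, $u\in I$, are independent, and $x_u$ has the nested law of $\sigma_u$.

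**Lemma 3.** *Fix a finite alphabet $\Sigma$ and constants $k,B',C_0,\varepsilon>0$. For all small enough $\gamma$, every $\gamma$-fine grid and every $\varepsilon'>0$, there is $\eta_0>0$ with the following property.*

*Let $(\sigma_v)_{v\in V}$ be any $\Sigma$-valued variables on a space with these levels. Let $\kappa_I\ge0$ be weights on tuples of at most $k$ distinct sites such that, for all $u\ne w$,*
$$
\sum_{I\ni u}\kappa_I\le C_0,\qquad \sum_{I\ni u,w}\kappa_I\le\eta_0 .
$$
*Then one can place fields with fresh marks on at most $\varepsilon'N$ sites, with total supremum norm at most $\varepsilon'N$, so that after the $\mathcal E^m$-tilt by their sum,*
$$
\sum_I\kappa_ID_I\le\varepsilon N.
$$

The proof is in Appendix B.

The third tool compares different rates. Let $X$ be the pressure computed with $\mathcal E^m$ in place of $\mathcal E$. Adding one clause or field changes $H_1$ by at most $B$. The bounded differences inequality, conditionally on the Poisson total, thus gives
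$$
0\le X-\Phi\le CmN \tag{5}
$$
when the total rate is $O(N)$.

Index the kinds of Poisson terms by $i$, with rates $\lambda_i$. Let $Y_i$ be the value of $\mathcal E^m$, under the tilt by $H$, of one additional term of kind $i$. The tilted mean number of terms of kind $i$ is $\lambda_ie^{mY_i}$. In particular $|\partial X/\partial\lambda_i|=|e^{mY_i}-1|/m\le e^B$.

A change of rates multiplies the level-one law by a likelihood ratio. Jensen's inequality gives
$$
X(\lambda')-X(\lambda)\ge\frac1m\sum_i\Big[\lambda_ie^{mY_i}\log\frac{\lambda_i'}{\lambda_i}-(\lambda_i'-\lambda_i)\Big].
$$
For $|\lambda_i'-\lambda_i|\le\lambda_i/2$ this yields
$$
X(\lambda')-X(\lambda)\ge\sum_i(\lambda_i'-\lambda_i)\big(Y_i+O(m)\big)-\frac Cm\sum_i\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i}. \tag{6}
$$
In (6) we may compute $Y_i$ with $\mathcal E$, still under the same tilt, since the difference is $O(m)$.

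We always apply (6) after adding the fields of Lemma 3 to $H$. They are held fixed during one change of rates and then removed, at a cost of at most $2\varepsilon'N$.

### 3.2 The replica bound

Fix $\varepsilon$ and a trial assignment $y_v\in\mathcal Y=\mathcal Y_\varepsilon$ with finite $S(y_v)$. Choose a $\gamma$-fine grid containing the grids of $\mathcal Y$ and of $b$.

Let $X(t,\nu)$ be the pressure with clause rates $t\lambda$ and field rates $b_v+\nu_v$. Start at $t=1$, with $\nu_v$ of mass $\varepsilon$, spread uniformly over the fields $g[z]$, $z\in\mathcal Y^{p-1}$. We decrease $t$ to $\varepsilon$ in steps of size $h$.

At each step apply Lemma 3, with $\kappa=\lambda$, to the measure tilted by $H$. Let $x_v$ be the resulting order parameter of $\sigma_v$, and choose $\hat x_v\in\mathcal Y$ within distance $\varepsilon$ of it. For each $e=(v_1,\dots,v_p)$ and each $i$, increase by $h\lambda_e$ the rate at $v_i$ of the field
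$$
g[y_{v_1},\dots,y_{v_{i-1}},\hat x_{v_{i+1}},\dots,\hat x_{v_p}] .
$$
By (6), the increment of $X(t,\nu)-\sum_v\langle\nu_v,y_v\rangle$ is at least
$$
h\sum_e\lambda_e\Big\{-E(x_e)+\sum_{i=1}^p\big[E(y_{<i},x_{\ge i})-E(y_{\le i},x_{>i})\big]\Big\}-\text{error}.
$$
The error is at most $C(\varepsilon+m)hN+C'h^2N+2\varepsilon'N$, where $C'$ depends on $\varepsilon$ and $m$. The expression in braces telescopes to $-E(y_e)$.

Choose $h$ small, then $\varepsilon'$ small, and sum over the steps. Removing the remaining clauses at the end costs at most $C\varepsilon N$. The sites are then independent, so for the final rates $\nu$, and $\eta$ small enough,
$$
\Phi(\lambda,b)\le\sum_v\big[\psi(b_v+\nu_v)-\langle\nu_v,y_v\rangle\big]+\sum_e\lambda_eE(y_e)+C(\varepsilon+m)N .
$$
By (2), the bracket is at most $S(y_v)+\langle b_v,y_v\rangle$. This proves the upper bound in Theorem 2.

### 3.3 The converse bound

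We now add sites while keeping their expected degrees fixed. Each site is present with probability $\rho$, independently and at level one. An absent site has $\sigma_v=0$, and every term involving it vanishes. Each present site contributes $\log2$. The clause rates are $t\lambda$, with $t=\rho^{1-p}$. Call the pressure $X(\rho)$.

Fix $\varepsilon$. Jensen's inequality gives $X(\varepsilon)\ge-C\varepsilon N$. The bound on derivatives in the rates, together with (5), gives
$$
X(1-\varepsilon)\le\Phi(\lambda,b)+C(\varepsilon+m)N.
$$
It therefore suffices to show, uniformly for $\varepsilon\le\rho\le1-\varepsilon$, that
$$
X(\rho+h)-X(\rho)\ge hN\big(\mathcal P(V,b)-o(1)\big). \tag{7}
$$
Here $o(1)$ refers to the successive limits $\eta\to0$, $\varepsilon'\to0$, $h\to0$, $\gamma\to0$. Constants may now depend on $\varepsilon$.

Apply Lemma 3 with $\Sigma=\{0,\pm1\}$. For $\kappa$ take the sum of $\lambda$ and the following star weights. A site $v$ together with $n\le n_0$ clauses $e_1,\dots,e_n$ through it, otherwise disjoint, receives weight $\prod_i t\lambda_{e_i}$. By (1), the one-site sums of these weights are bounded and the two-site sums are $O(\eta)$. The cutoff $n_0$ is chosen large, before $\gamma$.

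Let $\mathbb Q$ be the resulting tilted measure, and let $x_v$ be the order parameter of $\sigma_v$ conditioned on presence. The at most $\varepsilon'N$ perturbed sites contribute $o(N)$ to all the sums below.

Consider an unperturbed site $v$. Under $\mathbb Q^v=\mathbb Q(\cdot\mid v\text{ absent})$, the clauses through $v$ and the fields at $v$ keep their original law and are independent of the rest. Let $G_v$ be $\log2$ plus their sum, evaluated with a fresh uniform spin at $v$. The odds of presence under $\mathbb Q$ are
$$
\frac{\rho}{1-\rho}\,e^{mL_v},\qquad L_v=\mathcal E^m_{\mathbb Q^v}(G_v)=\mathcal E_{\mathbb Q^v}(G_v)+O(m). \tag{8}
$$
In particular $\mathbb Q(v\text{ present})=\rho+O(m)$. The level-one tilt by $G_v$ has total variation size $O(m)$. The chain rule therefore gives, uniformly in $|g|\le B$,
$$
\langle g,x_v\rangle=\mathcal E_{\mathbb Q^v}(G_v+g)-\mathcal E_{\mathbb Q^v}(G_v)+O(m). \tag{9}
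$$

Condition on the list of terms at $v$. Two of its clauses meet outside $v$ with probability $O(\eta)$. Lists longer than $n_0$ contribute only a Poisson tail. For the other lists, use the bound on $D_I$ with the function $\mathbf 1\{\sigma_v=0\}(G_v+g)$. Absence is decided at level one and has probability bounded below. We may thus replace the neighbouring spins in (8) and (9) by independent copies, with total error $o(N)$.

A clause $e\ni v$ then acts as the field $g[x_{e\setminus v}]$, at rate $t\lambda_e(\rho^{p-1}+O(m))$. Define
$$
\nu_v=\sum_{e\ni v}\lambda_e\,\delta_{g[x_{e\setminus v}]},\qquad y_v=y(b_v+\nu_v).
$$
Both $\psi(\nu)$ and $\langle g,y(\nu)\rangle$ are Lipschitz in the total variation of $\nu$. We have therefore shown that
$$
\sum_v|L_v-\psi(b_v+\nu_v)|+\sum_vd(x_v,y_v)=o(N). \tag{10}
$$

Now repeat the Jensen argument behind (6), including the likelihood ratio of the presence variables. Write $\pi_v=\mathbb Q(v\text{ present})$. The presence variable of $v$ contributes
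$$
h\,\frac{\pi_v-\rho}{m\rho(1-\rho)}+O(h^2/m)=h\big(L_v+O(m)\big)+O(h^2/m).
$$
By Lemma 3, the clause $e$ has $Y_e=\rho^pE(x_e)$, up to errors whose $\lambda$-weighted sum is $o(N)$. Since $dt/d\rho=-(p-1)\rho^{-p}$,
$$
\frac{X(\rho+h)-X(\rho)}h\ge\sum_v\psi(b_v+\nu_v)-(p-1)\sum_e\lambda_eE(x_e)-o(N).
$$
By (10) we may replace $x_e$ by $y_e$. Also $\sum_v\langle\nu_v,y_v\rangle=p\sum_e\lambda_eE(y_e)+o(N)$. Using (4), the right side becomes
$$
\sum_v\big[S(y_v)+\langle b_v,y_v\rangle\big]+\sum_e\lambda_eE(y_e)-o(N).
$$
This proves (7), and with it Theorem 2. ∎

### 3.4 Uniqueness of the order parameter

We first note that Theorem 2 applies to every finite structure $A$. Replace each point $a$ of positive mass by $N_a\sim N\mu(a)$ sites. Give each tuple of distinct sites in the classes $a_1,\dots,a_p$ the rate $N\lambda(a_1,\dots,a_p)/\prod_i N_{a_i}$. These geometries are diffuse.

Their functionals converge to $\mathcal P(A,b)$. For one inequality, take trials that are constant on classes. For the other, replace the order parameters in each class by their mixture, and use that $S$ is convex and $E$ is affine in each argument. Thus $\mathcal P(A,b)$ is a limit of true pressures.

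**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are a measure $b$ of mass $\varepsilon$ on fields bounded by $B$, and $\varepsilon_1\in(0,\varepsilon)$, with the following property. On any structure, with $b_v=b$, any two $\varepsilon_1$-minimizers $y,y'$ of (3) satisfy*
$$
\int d(y_v,y'_v)\,d\mu\le\varepsilon .
$$

*Proof.* By Lemma 1(c), there is a finite family $\mathcal G$ of fields bounded by $B$ such that, for all $x,x'$,
$$
d(x,x')\le\varepsilon/3+\max_{g\in\mathcal G}|\langle g,x\rangle-\langle g,x'\rangle| .
$$
Indeed, it suffices to choose one nearly optimal field for each pair of points in a fine net.

Write $f_{g,x}(a)=\langle ag,x\rangle$ and $a_j=j/K$ for $0\le j<K$. By Lemma 1(d),
$$
\Big|\langle g,x\rangle-\frac1K\sum_jf'_{g,x}(a_j)\Big|\le \frac{B^2}K .
$$
Take $K\ge6B^2/\varepsilon$, and let $b$ give mass $\delta=\varepsilon/(K|\mathcal G|)$ to each field $a_jg$. It remains to make
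$$
R=\int\sum_{g,j}\big|f'_{g,y_v}(a_j)-f'_{g,y'_v}(a_j)\big|\,d\mu
$$
small.

Pass to the finite quotient on which $y$ and $y'$ are defined. This can only increase the infimum, so both remain $\varepsilon_1$-minimizers. For $|s|\le1/K$, replace the strength $a_j$ of the field $g$ at $v$ by $a_j+s\tau_{v,g,j}$. Here $\tau_{v,g,j}$ is minus the sign of the corresponding difference in $R$. Let $P(s)$ be the new infimum.

The Hamiltonian is affine in $s$, so the pressures are convex in $s$, and so is their limit $P(s)$. Use the trial $y$ at $s$ and the trial $y'$ at $-s$. Lemma 1(d) gives
$$
2P(0)\le P(s)+P(-s)\le2P(0)+2\varepsilon_1-s\delta R+B^2s^2 .
$$
With $s=\sqrt{\varepsilon_1}$ we obtain $R\le(2+B^2)\sqrt{\varepsilon_1}/\delta$. This is at most $\varepsilon/3$ when $\varepsilon_1$ is small. ∎

### 3.5 Coverings

Let $\pi:V\to A$ be a map of structures that carries $\mu,\lambda$ to $\mu_A,\lambda_A$. Let $\mu_a$ be the conditional law of $\mu$ on the fibre over $a$. Call $\pi$ a *covering* if, under $\lambda$, the conditional law of $v_1$ given $(\pi v_1,\dots,\pi v_p)$ is $\mu_{\pi v_1}$. In words, all sites of a fibre have the same rates of connection to the other fibres.

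**Proposition 5.** *If $V$ covers $A$, then $\mathcal P(V)=\mathcal P(A)$.*

*Proof.* Trials lift along any map that preserves the two measures, so $\mathcal P(V)\le\mathcal P(A)$.

For the converse, define the fibre square of $V$ over $A$. Its site measure samples $a$ from $\mu_A$ and then two independent points from $\mu_a$. Its clause measure samples $(a_1,\dots,a_p)$ from $\lambda_A$ and then two conditionally independent lifts under $\lambda$.

By the covering property, the first pair of sites has conditional law $\mu_{a_1}\otimes\mu_{a_1}$. The square is therefore a structure with the same bound $\Delta$, and it covers $A$. Both of its projections onto $V$ preserve the two measures.

Take $b$ and $\varepsilon_1$ from Lemma 4. Put $V_0=V$, and let $V_{j+1}$ be the fibre square of $V_j$ over $A$. The sequence $\mathcal P(V_j,b)$ is nonincreasing and bounded. Hence, for some $j$,
$$
\mathcal P(V_{j+1},b)\ge\mathcal P(V_j,b)-\varepsilon_1/2 .
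$$
Let $y$ be an $\varepsilon_1/2$-minimizer on $V_j$. Its two lifts are $\varepsilon_1$-minimizers on $V_{j+1}$. With $\mu_a$ now denoting the fibre measures of $V_j$, Lemma 4 gives
$$
\iiint d(y_v,y_{v'})\,\mu_a(dv)\,\mu_a(dv')\,\mu_A(da)\le\varepsilon. \tag{11}
$$

Choose a measurable $\bar y(a,u)$ which, for $u$ uniform on $[0,1]$, has the law of $y_v$ under $\mu_a$. Each $\bar y(\cdot,u)$ is a trial on $A$. On averaging over $u$, its site term equals that of $y$. By (11), its clause term differs from that of $y$ by at most $\Delta\varepsilon$ on average. Thus
$$
\mathcal P(A,b)\le\mathcal P(V_j,b)+(1+\Delta)\varepsilon\le\mathcal P(V,b)+(1+\Delta)\varepsilon .
$$
Removing $b$ changes each side by at most $B\varepsilon$. Let $\varepsilon\to0$. ∎

### 3.6 Proof of locality

For a finite label set $L$, put $W_0^L=L$. Let $W_{k+1}^L$ be the product of $L$ with the space of symmetric measures of mass at most $\Delta$ on $(W_k^L)^{p-1}$, with the weak topology. The projection $W_1^L\to W_0^L$ keeps the label, and the later projections are induced by it.

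The projective limit $W^L$ is compact and metrizable. By Kolmogorov's theorem, each $w\in W^L$ determines a label and a measure $K(w,\cdot)$ on $(W^L)^{p-1}$. Both depend continuously on $w$. We write $W$ when there are no labels.

In a labelled geometry, each site $v$ defines a point $w(v)$ recursively. One records its label and the image of the measure $p\lambda_{(v,\cdot)}$. Let $\mu_N$ be the law of $w(v)$ for a uniform site. The image of $\lambda/N$ is then $\mu_N\otimes K/p$.

If $\mu_N\to\mu$ weakly, these images converge to $\mu\otimes K/p$, which is therefore symmetric. So every limit defines a structure. Erasing labels is a covering, because the image of $K(w,\cdot)$ depends only on the image of $w$.

The next lemma is proved in Appendix C.

**Lemma 6.** *If a diffuse sequence converges locally, the unlabelled measures $\mu_N$ converge to a measure $\mu$ on $W$ that is determined by the local limit.*

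This is the structure $W$ of Theorem 1. Write $V_N$ for the structures of the geometries. We show that $\mathcal P(V_N)\to\mathcal P(W)$.

Any trial of finite cost on $W$ can be approximated by one with the same values whose level sets have $\mu$-null boundaries. Composing it with $w(v)$ and using weak convergence gives
$$
\limsup\mathcal P(V_N)\le\mathcal P(W).
$$

Conversely, choose optimal trials on $V_N$ among those with values in $L=\{y\in\mathcal Y_\varepsilon:S(y)<\infty\}$, and regard them as labels. Pass to a subsequence that attains the lower limit and along which the labelled measures converge. The label is a trial on the limiting structure $W^L$, and its cost is the limit of the costs. By Proposition 5,
$$
\liminf\mathcal P(V_N)\ge\mathcal P(W^L)-C\varepsilon=\mathcal P(W)-C\varepsilon .
$$
Theorem 2 now gives $\Phi(\lambda)/N\to\mathcal P(W)$.

Finally, apply this to the clause $s\theta$. We have
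$$
0\le s^{-1}\log\sum_\sigma e^{sH(\sigma)}-\max_\sigma H(\sigma)\le s^{-1}N\log2 .
$$
Letting $s\to\infty$ proves the statement about ground states. ∎

### 3.7 The $p$-spin model and K-SAT

Define
$$
P(\alpha)=\inf_x\,[S(x)+\alpha E(x,\dots,x)].
$$

**Corollary 7.** *Let $\theta$ have random signs and $\mathbb E\|\theta\|_\infty<\infty$. Every diffuse sequence with $\sum_e\lambda_e=\alpha N$ satisfies*
$$
\limsup\Phi(\lambda)/N\le P(\alpha).
$$
*If all expected degrees equal $p\alpha$, then $\Phi(\lambda)/N\to P(\alpha)$.*

*Proof.* For the first statement, use constant trials in Theorem 2. In the second, $\mu$ is a point mass, and Theorem 1 applies. ∎

The uniform ensemble of [3] is one instance of the second statement, since clauses with repeated indices are negligible. It therefore has the lowest limiting free energy among diffuse geometries of given density.

**$p$-spin.** For odd as well as even $p$, the model that takes one spin from each of $p$ equal classes has the same limiting free energy as the uniform model. So does percolation with probability $p\alpha/D$ on any $D$-regular $p$-uniform hypergraph with codegrees $o(D)$. Bernoulli and Poisson occupation differ there by $o(N)$ clauses in expectation.

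If $x=y(\nu)$ solves the cavity equation $\nu=p\alpha\,\delta_{g[x,\dots,x]}$, then (4) turns the bound of Corollary 7 into the familiar replica expression $\psi(\nu)-\alpha(p-1)E(x,\dots,x)$.

**K-SAT.** For a diffuse, locally convergent sequence, the limiting minimum number of violated clauses per variable is a function of the local limit. At fixed density it is smallest for uniform formulas.

Theorem 2.1 of [5] states that the pressure of the uniform model converges to the infimum of the Mézard–Parisi functional. It applies to K-SAT, and to even $p$ with Gaussian or $\pm1$ couplings. In those cases $P(\alpha)$ equals that infimum.

## 4. Summary and conclusions

For clauses with random signs on diffuse geometries, we have shown that the free energy and the ground state energy are determined by the local limit. This holds at all temperatures and for any pattern of replica symmetry breaking. The sign of the remainder in the usual interpolation plays no role. It is replaced by concavity of the one-spin problem, uniqueness of the minimizer, and invariance under coverings.

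The antiferromagnet shows that the assumption of random signs cannot simply be dropped. Poisson placement is used in Lemma 2, and vanishing codegrees in Lemma 3. Our argument does not treat prescribed degrees or arbitrary deterministic graphs of large girth. In the latter case one would have to decorrelate the two particular ends of a removed edge, whereas Lemma 3 controls only typical tuples from a large family.

## Appendix A. Concavity of the one-spin pressure

We prove Lemma 2 on a common grid. First integrate out the last marks, whose exponent is one. Each field then has the form $a(\xi)+\tau\sigma u(\xi)$.

By the chain rule, the terms $a$ contribute a linear function of $\nu$, and they tilt the marks of each field separately. We may thus assume $H_\nu=\sigma U$, where $U$ is a Poisson sum of independent terms $\tau u$.

We use two standard properties of the Ruelle cascade with parameters $m_2,\dots,m_{r-1}$ and unnormalized weights $w_\alpha$ [20, Chapters 2 and 4]. Attach marks to the vertices of its tree, with those of level one at the root.

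1. We have $\mathcal E(Y)=\mathbb E\log\sum_\alpha w_\alpha e^{Y_\alpha}-\mathbb E\log\sum_\alpha w_\alpha$.
2. After relabelling, the marked cascade with weights $w_\alpha e^{Y_\alpha-Y_1}$ is distributed as the original weights together with independent marks drawn from the tilt by $Y$.

Put $Z_\pm=\sum_\alpha w_\alpha e^{\pm U_\alpha}$ and $L=\log(Z_+/Z_-)$. Then
$$
\log(Z_++Z_-)=\tfrac12\log Z_++\tfrac12\log Z_-+\log2+\int_0^\infty\frac{1-\cos kL}{k\sinh\pi k}\,dk .
$$
By the first property, $\mathbb E\log Z_\pm$ is affine in $\nu$. It remains to show that $C_k(\nu)=\mathbb Ee^{ikL}$, which is real by symmetry, is convex in $\nu$.

Let $\nu=\nu'+\nu''$. Because of the random signs, $U$ has the law of $U'-U''$, where the two sums are independent with intensities $\nu'$ and $\nu''$. Thus
$$
Z_+=\sum_\alpha w_\alpha e^{-U'_\alpha-U''_\alpha}\,e^{2U'_\alpha},\qquad
Z_-=\sum_\alpha w_\alpha e^{-U'_\alpha-U''_\alpha}\,e^{2U''_\alpha}.
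$$
Apply the second property with $Y=-U'-U''$. The common factor cancels in $L$, and the tilt acts separately on the two families of marks. Given the weights, the two sums are now independent. Hence
$$
C_k(\nu'+\nu'')=\mathbb E\big[\Psi_{\nu'}\overline{\Psi_{\nu''}}\big],\qquad
\Psi_\nu=\mathbb E\Big[\Big(\sum_\alpha w_\alpha e^{2\tilde U_\alpha}\Big)^{ik}\,\Big|\,w\Big],
$$
where $\tilde U$ denotes $U$ under the tilt by $-U$.

The Cauchy–Schwarz inequality gives
$$
C_k(\nu'+\nu'')\le\tfrac12C_k(2\nu')+\tfrac12C_k(2\nu'').
$$
By continuity in the rates, $C_k$ is convex, so $\psi$ is concave. Its tangent inequality at $\nu$ is (4). ∎

## Appendix B. Factorization

We prove Lemma 3. In the tilts and conditional values of this appendix, $m_1$ stands for $m>0$.

### B.1 The perturbation

For each $\ell$, let $\mathcal G_\ell$ be a finite family of fields that contains zero and uses only marks of levels at least $\ell$. These families will be chosen below.

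Draw independent uniform numbers $U_{u\ell}\in[0,1]$. If $U_{u\ell}\le\delta$, place a *pin* at $u$. This is a field chosen from $\mathcal G_\ell$ by a uniform *selector*, revealed at level $\ell$.

Divide $[0,\delta]$ into $L$ windows of length $a=\delta/L$, and choose one window uniformly for each $\ell$. The numbers $U_{u\ell}$ and the windows form a frozen parameter $Q$, over which we average at the end. Given $Q$, we work under the tilt by all pins. This measure does not depend on the windows.

Let $\mathcal H_\ell$ be generated by $\mathcal F_{\ell-1}$ and the level-$\ell$ selectors lying before the chosen window. Let $\mathcal H_\ell^+$ also include those inside it. For $G$ with fresh marks of levels at least $\ell$, define
$$
\mathcal E_{[\ell]}(G)=\frac1{m_\ell}\log\mathbb E[e^{m_\ell G_\ell}\mid\mathcal H_\ell].
$$
For fields $g_u$ acting at the sites $u\in I$, with independent marks, the *defect* is
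$$
A_\ell=\mathcal E_{[\ell]}\Big(\sum_{u\in I}g_u\Big)-\sum_{u\in I}\mathcal E_{[\ell]}(g_u).
$$

### B.2 The defects are small

We claim that, for fields from $\mathcal G_\ell$,
$$
\frac1N\sum_I\kappa_I\,\mathbb EA_\ell^2\le C\big(\delta+L^{-1}+\sqrt{a^{-k}\eta_0}\big). \tag{12}
$$
The constant may depend on the grid and the families, but not on $\delta$ or $L$.

By telescoping, it suffices to treat
$$
A=\mathcal E_{[\ell]}(g_u+g_J)-\mathcal E_{[\ell]}(g_J)-\mathcal E_{[\ell]}(g_u),
$$
where $J\subset I\setminus u$ and $g_J=\sum_{w\in J}g_w$. The induced weights satisfy $\sum_J\kappa(u,J)\le C$ and $\sum_{J\ni w}\kappa(u,J)\le C\eta_0$.

Let $f$ be $e^{m_\ell(g_u)_\ell}$, averaged over its level-$\ell$ mark. It is bounded above and away from zero. Put
$$
R_u(Q)=\mathbb E^Q\big(\mathbb E[f\mid\mathcal H_\ell^+]-\mathbb E[f\mid\mathcal H_\ell]\big)^2 .
$$
Martingale increments over different windows are orthogonal, so $\mathbb ER_u\le C/L$.

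Except with probability $k\delta$, no site of $J$ has a level-$\ell$ pin. In that case let $Q^J$ be obtained by resampling $U_{w\ell}$ uniformly in the chosen window, for each $w\in J$.

In the system $Q^J$, condition $f$ on $\mathcal H_\ell$ and on the event that the new selectors choose $(g_w)_{w\in J}$. By the chain rule the result is
$$
\exp\Big(m_\ell\big[\mathcal E^Q_{[\ell]}(g_u+g_J)-\mathcal E^Q_{[\ell]}(g_J)\big]\Big).
$$
If they all choose zero, the result is $\exp(m_\ell\mathcal E^Q_{[\ell]}(g_u))$.

Both events belong to $\mathcal H_\ell^+$ and have conditional probability bounded below. The laws on $\mathcal H_\ell$ under $Q$ and $Q^J$ have bounded relative densities. Therefore $\mathbb E^QA^2\le CR_u(Q^J)$, and
$$
\sum_J\kappa(u,J)\,\mathbb EA^2\le C\delta+C\,\mathbb E[R_u\Lambda_u],
$$
where
$$
\Lambda_u=\sum_J\kappa(u,J)\,a^{-|J|}\,\mathbf 1\{U_{w\ell}\text{ is in the window for all }w\in J\}.
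$$
We have $\mathbb E\Lambda_u\le C$. Only intersecting sets contribute to the variance, so $\operatorname{Var}\Lambda_u\le Ca^{-k}\eta_0$. Since $R_u$ is bounded, (12) follows.

### B.3 From additivity to products

Let $T_u(\ell)\in\mathcal K_\ell$ be the conditional nested laws of $\sigma_u$. Let $\mathcal C_\ell$ be the set of functions on $\mathcal K_\ell$ of the form $\int e^{m_\ell g_\ell}d\xi_\ell$, where $g$ uses marks of levels at least $\ell$. It is a convex cone of positive continuous functions and contains the positive constants.

*The span of $\mathcal C_\ell$ is dense in $C(\mathcal K_\ell)$.* This is clear for $\ell=r$. For $\ell<r$ put $s=m_\ell/m_{\ell+1}\in(0,1)$. If $\varphi_i\in\mathcal C_{\ell+1}$ and $t_i\ge0$, then $\mathcal C_\ell$ contains
$$
T\mapsto\Big(1+\sum_it_i\int\varphi_i\,dT\Big)^s .
$$
Differentiating at $t=0$ puts every monomial in the integrals $\int\varphi_i\,dT$ into the closed span. Induction and the Stone–Weierstrass theorem finish the argument.

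Fix $\ell<r$. For continuous functions $\varphi_u$ on $\mathcal K_{\ell+1}$, write
$$
V_u=\mathbb E[\varphi_u(T_u(\ell+1))\mid\mathcal H_{\ell+1}],\qquad
M(V)=\mathbb E\big[(\mathbb E[V\mid\mathcal F_\ell])^s\mid\mathcal H_\ell\big].
$$
Suppose for a moment that $A_\ell$ and $A_{\ell+1}$ vanish for all fields with marks of levels at least $\ell+1$. Then, for $\varphi_u\in\mathcal C_{\ell+1}$,
$$
M\Big(\prod_uV_u\Big)=\prod_uM(V_u). \tag{13}
$$
Both sides are analytic in the coefficients of finite linear combinations, on the convex set where these combinations are positive. So (13) extends to positive elements of the span, and then to all positive continuous $\varphi_u$.

For $V\ge1$, Taylor's formula gives
$$
\big|M(V)-(\mathbb E[V\mid\mathcal H_\ell])^s\big|\le(1-s)\operatorname{Var}(V\mid\mathcal H_\ell),
$$
and $1-s\le\gamma$. Now take $\varphi_u$ with values in $[0,1]$. Apply (13) to $1+\varphi_u$ on each subset of $I$, and use inclusion–exclusion. We obtain
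$$
\Big|\mathbb E\Big[\prod_uV_u\,\Big|\,\mathcal H_\ell\Big]-\prod_u\mathbb E[V_u\mid\mathcal H_\ell]\Big|\le C_k\gamma\sum_u\operatorname{Var}(V_u\mid\mathcal H_\ell), \tag{14}
$$
where $C_k$ depends only on $k$.

We now remove the supposition. Consider the nested law of $\sigma_I$, given $\mathcal H_\ell$, for the filtration
$$
\mathcal F_\ell\subset\mathcal H_{\ell+1}\subset\mathcal F_{\ell+1}\subset\dots\subset\mathcal F_r .
$$
It ranges over a compact space. Both sides of (14) are continuous functions of it, and so is each quantity $|A_\ell|+\mathbb E[|A_{\ell+1}|\mid\mathcal H_\ell]$.

On the compact set where (14) fails by at least $\varepsilon''>0$, one of the latter quantities is positive at every point. Taking a finite subcover, (14) holds in general up to $\varepsilon''$ plus a constant times a finite sum of them. We put the fields involved into $\mathcal G_\ell$ and $\mathcal G_{\ell+1}$.

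Call an error *negligible* if, for a fixed grid, its $\kappa$-weighted mean divided by $N$ can be made arbitrarily small by choosing the families, then $\delta$ and $L$, and then $\eta_0$. By (12), inequality (14) holds up to a negligible error for any finite list of test functions.

Let $f_u\in[0,1]$ be continuous functions of $T_u(\ell')$, and let $\ell\le\ell'$. Sum (14) along the martingales $\mathbb E[f_u\mid\mathcal H_j]$, $\ell\le j\le\ell'$. Their total variances are at most one, so
$$
\mathbb E\Big|\mathbb E\Big[\prod_u\mathbb E[f_u\mid\mathcal H_{\ell'}]\,\Big|\,\mathcal H_\ell\Big]-\prod_u\mathbb E[f_u\mid\mathcal H_\ell]\Big|\le kC_k\gamma+\text{negligible}. \tag{15}
$$

### B.4 Passing to a coarse grid

Fix a small $\Gamma$, and put $R=\lceil\Gamma^{-1}\log(1/\Gamma)\rceil$. For $1\le j<R$, choose $\ell_j$ independently and uniformly among the levels with exponent in
$$
\big[e^{-(R-j)\Gamma},\,e^{-(R-j-1/2)\Gamma}\big].
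$$
For small $\gamma$ there are at least $\Gamma/3\gamma$ choices. Put $\ell_R=r$, $\mathcal F^c_j=\mathcal F_{\ell_j}$ and $\mathcal F_0^c=\mathcal H_1$. Let $T^c_u(j)$ be the conditional nested laws for this coarse filtration.

We compute $D_I$ conditionally on $\mathcal H_1$. By Lemma 1(a), merging the levels in each block costs $O(\Gamma)$, both for $\sigma_I$ and for the independent copies. By Lemma 1(b), it then suffices that the coarse nested law of $\sigma_I$ be close in mean to that of the independent copies.

By backward induction on $j$, this follows if, given $\mathcal F_j^c$, the joint law of $(T_u^c(j+1))_{u\in I}$ is close in mean to the product of its marginals. These laws live on compact spaces that do not depend on $\gamma$. It is thus enough to show, for finitely many Lipschitz tests $f_u=\varphi_u(T_u^c(j+1))\in[0,1]$, that
$$
\mathbb E\Big|\mathbb E\Big[\prod_uf_u\,\Big|\,\mathcal F_j^c\Big]-\prod_u\mathbb E[f_u\mid\mathcal F_j^c]\Big|\le o_\gamma(1)+\text{negligible}. \tag{16}
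$$

Let $f\in[0,1]$ be any variable whose definition does not involve $\ell_j$, where $1\le j<R$. Orthogonality of martingale increments gives, on averaging over $\ell_j$,
$$
\mathbb E\big(\mathbb E[f\mid\mathcal F_{\ell_j}]-\mathbb E[f\mid\mathcal H_{\ell_j}]\big)^2\le3\gamma/\Gamma. \tag{17}
$$
For $j\ge1$ we may therefore replace $\mathcal F_j^c$ by $\mathcal H_{\ell_j}$ in (16). For $j=0$ it already equals $\mathcal H_1$.

Suppose $j+1<R$. Apply (17) at level $\ell_{j+1}$ to finitely many test functions of $T_u^c(j+2)$. This shows that $T_u^c(j+1)$ is within $o_\gamma(1)$, in mean, of an $\mathcal H_{\ell_{j+1}}$-measurable variable. We may then replace $f_u$ by $\mathbb E[f_u\mid\mathcal H_{\ell_{j+1}}]$.

If $j+1=R$, the $f_u$ are functions of single spins. The same replacement is then allowed by (12) at level $r$, which says that the spins are independent given $\mathcal H_r$ up to a negligible error.

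Finally, $T_u^c(j+1)$ is a continuous function of $T_u(\ell_{j+1})$, and there are finitely many choices of coarse levels. So (15) applies and proves (16).

Choose $\Gamma$, then $\gamma$, then the families, then $\delta$ and $L$, and finally $\eta_0$. The mean of $\sum_I\kappa_ID_I$ is then at most $\varepsilon N/4$. Since $\delta$ is chosen after the families, the mean number of pins and their mean total norm can both be made at most $\varepsilon'N/4$.

By Markov's inequality, some value of $Q$ and of the selectors generating $\mathcal H_1$ satisfies all three required bounds. Conditioning on these selectors amounts to fixing the fields they select. This proves Lemma 3. ∎

## Appendix C. The local limit determines the structure

We prove Lemma 6. A point $w\in W$ generates a random hypertree. The root receives a Poisson process of clauses with intensity $K(w,\cdot)$, and the new sites reproduce independently in the same way. Let $P_w(t)$ be the probability that its depth-$k$ truncation is the unlabelled hypertree $t$. This is a continuous function on $W_k$.

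Explore the random hypergraph from $v$ to depth $k$. The number of discovered sites is bounded in probability. A clause through the site being explored meets any other given site with probability at most $\eta$. The neighbourhood is therefore within $o(1)$, in total variation, of the tree generated by $w(v)$. For every subsequential limit $\mu$ of $\mu_N$, the integrals $\int P_w(t)\,\mu(dw)$ are thus prescribed by the local limit.

It remains to show that the functions $P_w(t)$ span a dense subspace of $C(W_k)$. We argue by induction, the case $k=0$ being trivial.

The clauses at the root, with their subtrees, form a Poisson process on a countable set. Call its intensity $I_w$. By the induction hypothesis, products of $p-1$ tree probabilities span a dense subspace of $C(W_{k-1}^{p-1})$. Hence $I_w$ determines the symmetric measure $w\in W_k$.

For bounded $f\ge0$, the Laplace functional $\exp(-\int f\,dI_w)$ is a series in the $P_w(t)$ with nonnegative coefficients. The series converges uniformly by Dini's theorem. These functionals contain the constant one, are closed under products, and separate points. The Stone–Weierstrass theorem completes the induction. All subsequential limits therefore coincide. ∎
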